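# How Far Ahead the Risk of the k-Nearest-Neighbor Classifier Can Be Predicted When the Mixture Density Is Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

## Abstract

*A pilot sample of $m$ labeled patterns is used to predict the risk that the $k$-nearest-neighbor classifier would have with $M\ge m$ reference patterns. We treat two-class problems on the unit cube of $\mathbb R^n$, with $n$ and odd $k$ fixed. The mixture density lies between known positive constants, and the posterior probabilities are arbitrary. If the mixture density also obeys a known Hölder bound, of any order, then uniformly consistent prediction is possible if and only if $M=o(m^{1+1/k})$, and we find the minimax error up to logarithmic factors. Without the Hölder bound, it is possible if and only if $M=m^{1+o(1)}$. When $M/m\to\infty$ in that range, we find the logarithm of the minimax error with its exact leading constant. These lower bounds hold even among problems whose risks have the Snapp–Venkatesh expansion to every order.*

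## 1 Introduction

Before collecting a large reference sample, one would like to know how well the resulting classifier will perform. For the $k$-nearest-neighbor classifier, Cover and Hart [3] identified the limit $R_\infty$ of the risk $R_M$ as the sample size $M$ grows. Snapp and Venkatesh [13, 14], extending [11], showed that sufficiently smooth problems in $\mathbb R^n$ satisfy

$$R_M=R_\infty+\sum_{j=2}^{N}c_jM^{-j/n}+O\big(M^{-(N+1)/n}\big).\tag{1}$$

They proposed using the leading terms to choose a sample size when the distributions are known. For unknown distributions, Fukunaga and Hummels [5] and Snapp and Xu [15] extrapolated from errors measured on an available sample.

The remainder in (1) depends on the problem, so the expansion does not say how far such an extrapolation can be trusted. We determine how far *any* method can reach from $m$ labeled patterns. We assume that the mixture density lies between known positive constants on a cube, and we leave the posterior probabilities unrestricted. Then:

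1. If the mixture density obeys a known Hölder bound, $R_M$ can be predicted with uniformly vanishing error exactly when $M=o(m^{1+1/k})$. Knowing that the density is uniform does not extend this range.
2. With no such bound, $R_M$ can be so predicted exactly when $M=m^{1+o(1)}$.

We also obtain the optimal error rates. The lower bounds hold among problems that satisfy all the hypotheses of [13], so neither further terms in (1) nor a better way of fitting them can extend these ranges. The predictors that attain the bounds are built from the exact integral for $R_M$ in [13].

To our knowledge, no minimax bounds have been published for this problem under these hypotheses. The closest extrapolation results concern unseen species, for which the range is of order $m\log m$ [9, 10]. For linear models, Kong and Valiant [7] estimate the attainable risk from samples too small for learning, and [19] studies the instability of extrapolated learning curves.

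Several of our tools come from functional estimation. Moment-matching priors and polynomial approximation are used in [8, 18]. Taylor corrections to a preliminary estimate, truncated scale by scale, are developed in [2, 6, 12]. The exponent $1+1/k$ is a collision threshold of the kind that governs Rényi entropies of integer order [1]. The additional difficulty here is that $R_M$ couples two unknowns at different scales: it is a polynomial in the posterior, but depends on the mixture density through the masses of overlapping balls.

Section 2 records two exact formulas for the risk. Section 3 states the hypotheses and theorems, and Section 4 proves them. Two examples appear in Section 5, and Section 6 concludes.

Our notation is as follows. We write $Q=[0,1]^n$, $|A|$ for the volume of $A$, and $B(\rho,\mathbf x)$ for the Euclidean ball of radius $\rho$ about $\mathbf x$. The integer $k$ is odd and fixed, and

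$$t=M/m\ge1 .$$

Positive constants $c,C,C_1,\dots$ depend only on $n$, $k$ and the parameters in Section 3.1. The constants $c$ and $C$ may change from line to line, and $m$ is always assumed to exceed such a constant. In limit statements, $m\to\infty$ and $M=M(m)\ge m$.

## 2 The k-nearest-neighbor classifier

We code the two classes by $Y=\pm1$. Given priors $P_1,P_2$ and class-conditional densities $f_1,f_2$ on $Q$, put

$$f=P_1f_1+P_2f_2,\qquad g=P_1f_1-P_2f_2,\qquad \theta=g/f .$$

A *problem* $P$ is the law of a labeled pattern $(\mathbf X,Y)$. Its density is $(f+yg)/2$. The classifier takes the majority label of the $k$ nearest among $M$ independent reference patterns, and $R_M$ is its probability of error on an independent test pattern. Distance ties have probability zero.

For a tuple $z=((\mathbf x^0,y^0),\dots,(\mathbf x^k,y^k))$, let $\operatorname{err}(z)$ be the indicator of $\operatorname{maj}(y^1,\dots,y^k)\ne y^0$. Define

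$$B_z=Q\cap B\big(\max_i\|\mathbf x^i-\mathbf x^0\|,\mathbf x^0\big),\qquad V=M|B_z|,\qquad u=M\int_{B_z}f .$$

A given set of $k$ reference patterns is the set of nearest neighbors exactly when the other $M-k$ avoid $B_z$. This gives the integral of [13], in symmetric form:

$$R_M=\binom Mk\int \operatorname{err}(z)\,h(u)\,dP^{k+1}(z),\qquad h(u)=(1-u/M)^{M-k}.\tag{2}$$

On $[0,M]$, every derivative of $h$ has modulus at most one, and $h(u)\le e^{-u/2}$.

Write $\operatorname{maj}(y^1,\dots,y^k)=\sum_S\mu_S\prod_{i\in S}y^i$, summed over $S\subset\{1,\dots,k\}$. Let $\mu>0$ be the probability that $k-1$ fair signs sum to zero. Conditioning on all signs but one shows that $\mu_{\{i\}}=\mu$ and $\mu_{\{1,\dots,k\}}=(-1)^{(k-1)/2}\mu$. Since $\operatorname{err}=(1-y^0\operatorname{maj})/2$, summing (2) over the labels gives

$$R_M=\frac12-\frac12\binom Mk\sum_S\mu_S\int g(\mathbf x^0)\prod_{i\in S}g(\mathbf x^i)\prod_{i\in\{1,\dots,k\}\setminus S}f(\mathbf x^i)\;h(u)\,d\mathbf x^0\cdots d\mathbf x^k.\tag{3}$$

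We shall also use the binomial bound

$$T(p):=\mathbf P[\operatorname{Bin}(M-1,p)<k]\le2^{k-1}(1-p/2)^{M-1}\le2^ke^{-Mp/2},\tag{4}$$

valid for $0\le p\le 1$. We set $T(p)=0$ for $p>1$.

## 3 Prediction error

A *predictor* $\widehat R$ is a function, possibly randomized, of $m$ independent labeled patterns drawn from $P$. For a family $\mathcal P$ of problems, the minimax error is

$$\mathcal E_{\mathcal P}(m,M)=\inf_{\widehat R}\ \sup_{P\in\mathcal P}\ \mathbf E\,|\widehat R-R_M(P)| .$$

Every predictor may be clipped to $[0,1]$ without increasing its error.

### 3.1 Hypotheses

Fix $0<a<1<b$, $\alpha>0$ and $b_1>1$.

**A1.** The mixture density satisfies $a\le f\le b$ on $Q$.

**A2.** The derivatives of $f$ of order at most $r=\lceil\alpha\rceil-1$ are bounded by $b_1$ on $Q$. Those of order $r$ are Hölder continuous with exponent $\alpha-r$ and constant $b_1$.

Let $\mathcal B$ be the family of problems satisfying A1, $\mathcal H$ the family satisfying A1 and A2, and $\mathcal U$ the family with $f\equiv1$. Thus $\mathcal U\subset\mathcal H\subset\mathcal B$.

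REMARKS: Hypotheses H1–H4 of [13] require densities, a mixture bounded away from zero, overlapping classes, bounded derivatives of each $f_j$, and the absence of one class near the boundary. The lower bounds in Theorems 3.1 and 3.2 are unchanged if we keep only the problems that satisfy H1–H4 for every $N$.

To see this, note that for fixed $m$ and $M$ the error of a clipped predictor is continuous in $P$ under total variation. Any $\theta$ can be approximated in $L^1$ by a smooth function into $[-1,1]$ that equals $1$ near $\partial Q$ and has modulus less than $1$ somewhere. The densities $f$ in our constructions for $\mathcal U$ and $\mathcal H$ are already smooth. Those for $\mathcal B$ can be smoothed by periodic convolution, which preserves A1.

What we do not assume is a bound on the derivatives of $\theta$ that is common to the whole family. Corollary 3.4 describes the effect of such a bound.

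### 3.2 The main theorems

With $D$ ranging over the nonnegative integers, define

$$\Phi(m,M)=\max_{D\ge0}\ \max_{m\le K\le M}\ \min\left\{K^{-\alpha D/n},\ \Big(\frac{t^k}{m}\Big)^{1/2}\Big(\frac Km\Big)^{D/2}\right\}.\tag{5}$$

The term $D=0$ is at least $m^{-1/2}$, so only $D\le n/(2\alpha)$ matters.

**Theorem 3.1** *For all sufficiently large $m$ and all $M\ge m$,*

$$c\min\Big\{1,\sqrt{M^k/m^{k+1}}\Big\}\le\mathcal E_{\mathcal U}(m,M)\le C\min\Big\{1,\sqrt{M^k/m^{k+1}}\Big\},\tag{6}$$

$$c\,\Phi(m,M)\le\mathcal E_{\mathcal H}(m,M)\le C(\log m)^C\,\Phi(m,M).\tag{7}$$

*Each of $\mathcal E_{\mathcal U}$ and $\mathcal E_{\mathcal H}$ tends to zero if and only if $M=o(m^{1+1/k})$.*

**Theorem 3.2** *The error $\mathcal E_{\mathcal B}(m,M)$ tends to zero if and only if $\log M/\log m\to1$. If this holds and also $M/m\to\infty$, then*

$$\mathcal E_{\mathcal B}(m,M)=q^{(1+o(1))\log m/\log(M/m)},\qquad q=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.\tag{8}$$

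**Corollary 3.3** *If $M=m^{1+\tau+o(1)}$ with $0\le\tau\le1/k$, then $\mathcal E_{\mathcal H}(m,M)=m^{-\beta(\tau)+o(1)}$, where*

$$\beta(\tau)=\min_{D=0,1,2,\dots}\ \max\left\{\frac{1-(k+D)\tau}{2},\ \frac{\alpha(D+1-k\tau)}{n+2\alpha}\right\}.\tag{9}$$

**Corollary 3.4** *Let $\mathcal H_\Lambda$ consist of the problems in $\mathcal H$ whose $\theta$ has Lipschitz constant at most $\Lambda=\Lambda(m)$. Then $\mathcal E_{\mathcal H_\Lambda}(m,\infty)\to0$ if and only if $\Lambda^{nk/(k+1)}=o(m)$. In that case $\mathcal E_{\mathcal H_\Lambda}(m,M)\to0$ for every sequence $M\ge m$.*

REMARKS: By (3), the risk has degree $k+1$ in $g$. Its top-degree part is revealed only by $k+1$ pilot patterns that fall in a common region of volume about $1/M$. There are about $m^{k+1}/M^k$ such clusters, which explains (6). In (5), $D$ further patterns must fall near a cluster, within a region of volume $1/K$, to reveal the local mixture density.

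The leading constant in (8) depends only on $b/a$, and not on $k$ or $n$.

## 4 Proofs

### 4.1 Predictors based on the exact integral

Take three disjoint parts of the pilot sample, each of size $\lfloor m/3\rfloor$. The first is reserved for a preliminary estimate of $f$.

From the second we take a Poisson number of feature vectors, with mean $m/6$. They form a Poisson process $\mathcal N$ of intensity $mf/6$. The supply runs out with probability at most $e^{-cm}$. After clipping, this adds at most $e^{-cm}$ to the error, which is negligible in every bound below.

Fix $1\le L\le M$. A *local weight* is a function $W(z)$ that vanishes when $V>L$ and depends on $\mathcal N$ only through its points within distance $C(L/m)^{1/n}$ of $\mathbf x^0$. Those points may carry independent random marks. Let $\widehat R_W$ be the average of

$$\binom Mk\operatorname{err}(z)\,W(z)$$

over all ordered tuples of $k+1$ distinct patterns from the third part.

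**Lemma 4.1** *Let $P\in\mathcal B$, and let $W$ be a local weight with $\mathbf EW(z)^2\le w^2$ for all $z$. Then*

$$(\operatorname{Var}\widehat R_W)^{1/2}\le CL^{k+1}w\,(t^k/m)^{1/2}.$$

*If $|\mathbf EW(z)-h(u)|\le\epsilon$ whenever $V\le L$, then*

$$|\mathbf E\widehat R_W-R_M|\le CL^k\epsilon+2^ke^{-aL/2}.$$

*Proof.* For $\mathbf x\in Q$ and $\rho\le\sqrt n$, the set $Q\cap B(\rho,\mathbf x)$ contains a cube of side $\rho/\sqrt n$. Hence $V\le L$ forces the points of $z$ to lie within distance $C(L/M)^{1/n}$ of one another. Given any $j\ge1$ of them, the event $V\le L$ therefore has probability at most $(CL/M)^{k+1-j}$.

Conditionally on $\mathcal N$, the summands have a common mean, and disjoint tuples give independent summands. A fraction $O(m^{-j})$ of all pairs of tuples share exactly $j\ge1$ patterns. For such a pair, both tuples satisfy $V\le L$ with probability at most $(CL/M)^{2k+1-j}$. Also $\mathbf E|W(z)W(z')|\le w^2$ for fixed $z,z'$. Thus

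$$\mathbf E\operatorname{Var}(\widehat R_W\mid\mathcal N)\le Cw^2\sum_{j=1}^{k+1}m^{-j}M^{2k}(L/M)^{2k+1-j}\le Cw^2L^{2k}\,t^k/m .$$

The conditional mean of $\widehat R_W$ is $\binom Mk\int\operatorname{err}\cdot W\,dP^{k+1}$. The weights of two tuples are independent when their test points are more than $C(L/m)^{1/n}$ apart. The variance of the conditional mean is therefore at most $Cw^2L^{2k}\cdot L/m$. This proves the first claim.

In (2), tuples with $V\le L$ contribute at most $CL^k\epsilon$ to the bias. The others contribute at most the probability that the ball reaching the $k$th neighbor has mass greater than $aL/M$. That mass is distributed as the $k$th smallest of $M$ uniform variables, so (4) completes the proof. ∎

### 4.2 Upper bounds for smooth mixtures

*The family $\mathcal U$.* Here $u=V$ is known. The predictors with weights $h(V)\mathbf 1\{L-1<V\le L\}$, for $L=1,\dots,M$, have a sum that is unbiased by (2). By Lemma 4.1, its standard deviation is at most

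$$C(t^k/m)^{1/2}\sum_{L\ge1}L^{k+1}e^{-(L-1)/2}.$$

Clipping gives the upper bound in (6).

*Consistency on $\mathcal H$.* From the first part of the sample, form a histogram $\tilde f$ on about $m^{1/3}$ congruent cubes, and clip it to $[a,b]$. By A2 and Hoeffding's inequality, there is a constant $\gamma>0$ such that

$$\|\tilde f-f\|_\infty\le Cm^{-\gamma}$$

with probability at least $1-C/m$. We condition on such an $\tilde f$, at a cost of $C/m$ in the error.

Put $\tilde u=M\int_{B_z}\tilde f$. When $V\le L$, we have $|u-\tilde u|\le CLm^{-\gamma}$. The weight $h(\tilde u)\mathbf 1\{V\le L\}$ then gives error at most

$$CL^{k+1}\big(m^{-\gamma}+(t^k/m)^{1/2}\big)+2^ke^{-aL/2}.$$

If $M=o(m^{1+1/k})$, let $m\to\infty$ and then $L\to\infty$ to obtain $\mathcal E_{\mathcal H}\to0$.

*The rate on $\mathcal H$.* We may assume $t^k\le m$, since otherwise $\Phi=1$. Take $L=(2/a)\log m$ and $d_0=\lceil1/\gamma\rceil$. When $V\le L$, Taylor's theorem gives

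$$h(u)=\sum_{d<d_0}\frac{h^{(d)}(\tilde u)}{d!}(u-\tilde u)^d+O(L^{d_0}/m).\tag{10}$$

We now separate $u-\tilde u$ into scales. Let $K_0$ be the power of $2^n$ in $(2^{-n}m,m]$, and put $K_j=2^{nj}K_0$. Let $J$ be the first index with $K_J>M$, so that $1\le J\le C\log m$.

For $j<J$, divide $Q$ into $K_j$ congruent cubes. Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree less than $\lceil\alpha\rceil$ on each cube. Its kernel is bounded by $CK_j$ and vanishes for points in different cubes. Since it reproduces Taylor polynomials, $\|\Pi_jf-f\|_\infty\le CK_j^{-\alpha/n}$. Let $\Pi_J$ be the identity.

Put

$$u_j=M\int_{B_z}\Pi_jf,\qquad r_0=u_0-\tilde u,\qquad r_j=u_j-u_{j-1}\quad(1\le j\le J).$$

Then $u-\tilde u=\sum_jr_j$, and

$$|r_0|\le CL,\qquad |r_j|\le CLK_j^{-\alpha/n}\quad(j\ge1).\tag{11}$$

Use random marks to split $\mathcal N$ into $d_0$ independent processes, each of intensity $m'f$ with $m'=m/(6d_0)$. Summing over the points of the $i$th process gives an unbiased estimate of $u_j$:

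$$\frac M{m'}\sum_{\mathbf X}(\Pi_j\mathbf 1_{B_z})(\mathbf X).$$

Its variance is at most $bM^2\|\Pi_j\mathbf 1_{B_z}\|_2^2/m'$. The squared norm is at most $CK_j|B_z|^2$ for $j<J$, and equals $|B_z|$ for $j=J$. In both cases the variance is at most $CL^2K_j/m$. Taking differences gives unbiased estimates $\hat r_j^{(i)}$ of $r_j$, with

$$\mathbf E(\hat r_0^{(i)})^2\le CL^2,\qquad \mathbf E(\hat r_j^{(i)})^2\le CL^2K_j/m\quad(j\ge1).\tag{12}$$

Expand (10) into at most $(\log m)^C$ products $r_{j_1}\cdots r_{j_d}$. For each product, let $D$ be the number of nonzero indices, and let $K\in[m,2^nM]$ be the geometric mean of the corresponding $K_{j_i}$. If $D=0$, take $K=m$.

Discard the product if

$$K^{-\alpha D/n}<(t^k/m)^{1/2}(K/m)^{D/2}.$$

Otherwise replace it by its unbiased estimate $\hat r^{(1)}_{j_1}\cdots\hat r^{(d)}_{j_d}$. The resulting sum, multiplied by $\mathbf 1\{V\le L\}$, is a local weight.

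Apply Lemma 4.1. Up to a factor $(\log m)^C$, a discarded product contributes at most $K^{-\alpha D/n}$ to the bias, by (11). A retained product contributes at most $(t^k/m)^{1/2}(K/m)^{D/2}$ to the standard deviation, by (12) and independence. Each product thus contributes at most the smaller of the two quantities. Replacing $K$ by $\min\{K,M\}$ changes them only by constant factors. This proves the upper bound in (7).

### 4.3 The upper bound for bounded mixtures

Under A1 alone, we know only that $u\in[aV,bV]$. We use the following theorem [17, Theorem 8.2]. Suppose that a function is analytic and bounded by one inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Then its polynomial interpolant at $D+1$ Chebyshev points has error at most $4\varrho^{-D}/(\varrho-1)$ on $[-1,1]$.

Let $1\le D\le\log m$, and take $L=D\max\{1,(2/a)\log(1/q)\}$. Then $bL\le M$. For $0<V\le L$, consider the ellipse through $0$ with foci $aV$ and $bV$. After rescaling, it has $\varrho=1/q$. It lies in the disk $|u-M|\le M$, where $|h|\le1$. Hence the interpolant $p_V$ of $h$ on $[aV,bV]$ has error at most $Cq^D$.

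Write $p_V(u)=\sum_{j\le D}\gamma_ju^j/j!$. In Newton's interpolation formula, the divided difference of order $d$ has modulus at most $1/d!$, and the nodes lie in $[0,bL]$. Therefore

$$|\gamma_j|\le j!\sum_{d\ge j}\frac1{d!}\binom dj(bL)^{d-j}=e^{bL}.$$

Let $N$ be the number of points of $\mathcal N$ in $B_z$. It is Poisson with mean $\nu=u/(6t)$, so the local weight

$$W=\mathbf 1\{V\le L\}\sum_{j\le D}\gamma_j(6t)^j\binom Nj$$

has mean $p_V(u)$ when $V\le L$. Moreover,

$$\mathbf E\binom Nj^2\le\mathbf E\Big[\binom Nj2^N\Big]=\frac{(2\nu)^je^\nu}{j!}\le(6t)^{-j}e^{3bL}.$$

We may thus take $w=(D+1)e^{3bL}(6t)^{D/2}$ in Lemma 4.1. For a sufficiently large constant $C_1\ge e$, this gives

$$\mathcal E_{\mathcal B}\le CD^{k+1}q^D\Big(1+\sqrt{(C_1t)^{D+k}/m}\Big).$$

Consequently, whenever the following value of $D$ is positive,

$$\mathcal E_{\mathcal B}\le CD^{k+1}q^D,\qquad D=\Big\lfloor\frac{\log m}{\log(C_1t)}\Big\rfloor-k.\tag{13}$$

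### 4.4 A lemma for the lower bounds

Both lower bounds use random problems of the following form. Choose $K$ nonoverlapping cubes in $Q$, called *cells*, each of volume $v$. Outside them, put $f=1$ and $g=0$. Inside each cell, $f$ and $g$ are determined by a parameter, in such a way that the cell always has mass $v$.

Let $\pi$ be a law for this parameter, and let $\sigma$ be a function of the parameter with $|\sigma|\le1$ and $\mathbf E_\pi\sigma=0$. Under $\mathbf E_\pm$, the cells have independent parameters with law $(1\pm\sigma)\pi$. Let $\mathcal D$ be the part of a Poisson sample of intensity $2mP$ that falls in one cell. Put

$$\bar\sigma=\mathbf E_\pi[\sigma\mid\mathcal D],\qquad I=\mathbf E_\pi\bar\sigma^2,\qquad \Delta=|\mathbf E_+R_M-\mathbf E_-R_M|.$$

**Lemma 4.2** *Suppose that $\mathcal P$ contains these problems and all problems with $f\equiv1$ and constant $\theta$. If $KI\le1/4$, then*

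$$\mathcal E_{\mathcal P}(m,M)\ge c\,\Delta/\sqrt{1+mv}.$$

*Proof.* We first show that, uniformly in $M$,

$$|R_M(P)-R_M(P')|\le C\,d_{TV}(P,P').\tag{14}$$

Draw $M+1$ independent pairs of patterns from a maximal coupling of $P$ and $P'$. In each sample, $R_M$ is the expected fraction of leave-one-out errors. Suppose that a pattern is unchanged, and that its $k$ nearest neighbors in each sample are all unchanged patterns. Then its two sets of neighbors coincide, and so do its errors. By Stone's cone lemma [16; 4, Chapter 11], in the absence of ties a point of $\mathbb R^n$ is among the $k$ nearest neighbors of at most $C$ other points. Each changed pattern therefore affects at most $C$ errors, which proves (14).

Changing one parameter thus changes $R_M$ by at most $Cv$. By the Efron–Stein inequality, $\operatorname{Var}_\pm R_M\le CKv^2\le Cv$.

The two laws of $\mathcal D$ have densities $1\pm\bar\sigma$ relative to its law under $\pi$. Their Hellinger affinity is $\mathbf E_\pi\sqrt{1-\bar\sigma^2}\ge1-I$. The cells are independent, so the two laws of the whole Poisson sample satisfy

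$$1-d_{TV}\ge\tfrac12(1-I)^{2K}\ge\tfrac14 .$$

Any statistic $\widehat R$ of that sample therefore obeys

$$\mathbf E_+|\widehat R-\mathbf E_+R_M|+\mathbf E_-|\widehat R-\mathbf E_-R_M|\ge\Delta/4 .$$

The Poisson sample contains at least $m$ patterns except with probability at most $e^{-m/4}$. Applying an arbitrary clipped predictor to $m$ of them, chosen at random, we obtain

$$\Delta/8\le\mathcal E_{\mathcal P}+C\sqrt v+e^{-m/4}.\tag{15}$$

Finally, let $\Psi(\theta)=\sum_S\mu_S\theta^{|S|}$ be the expected majority of $k$ independent labels of mean $\theta$. It is increasing, and $\Psi(1/2)>0$. For constant $\theta$, the risk is $(1-\theta\Psi(\theta))/2$. The values $\theta=1/2$ and $\theta=1/2+m^{-1/2}$ give risks that differ by at least $cm^{-1/2}$, while the laws of their pilot samples have bounded Kullback–Leibler divergence. Le Cam's two-point bound gives $\mathcal E_{\mathcal P}\ge cm^{-1/2}$. The right side of (15) is therefore at most $C\sqrt{1+mv}\;\mathcal E_{\mathcal P}$. ∎

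Both constructions use a fixed small ball $U$ in the interior of $Q$. Let $U'$ be the concentric ball with one third of the radius, so that

$$B(\|\mathbf x-\mathbf x'\|,\mathbf x)\subset U\qquad\text{for }\mathbf x,\mathbf x'\in U'.\tag{16}$$

Sets and functions defined on $Q$ are carried to each cell by translation and scaling.

### 4.5 Lower bounds for smooth mixtures

Fix $0\le D\le n/(2\alpha)$ and $K\in[m,M]$. Increase $K$ by a bounded factor so that it is the $n$th power of an integer, and divide $Q$ into $K$ cells. Then $mv\le1$.

*The construction.* Choose a smooth $\varphi$, compactly supported in the interior of $Q$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $U$. Fix a cube inside $U'$. In each cell, divide the copy of this cube into

$$G=\lceil(M/K)^{1/n}\rceil^n$$

*small cubes*. Each has volume of order $1/M$. Let $\chi_1,\dots,\chi_G$ be the copies, in these small cubes, of a fixed nonzero smooth bump function with values in $[0,1]$.

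Let $p_j$ be the Legendre polynomial of degree $j$, so that $|p_j|\le1$ on $[-1,1]$. The parameter of a cell is $(s,\xi,\vartheta_1,\dots,\vartheta_G)$. Under $\pi$:

- $s$ is a fair sign;
- $\xi$ is uniform on $[-1,1]$ and independent of $s$;
- given $(s,\xi)$, the $\vartheta_l$ are independent, with density $(1+sp_{k+1})/2$ on $[-1,1]$.

Set

$$f=1+\delta\xi\varphi,\qquad g=\frac14\sum_l\vartheta_l\chi_l,\qquad \sigma=\varepsilon\,s\,p_D(\xi),$$

where $0<\varepsilon\le1$. If $D\ge1$, take $\delta=cK^{-\alpha/n}\le1/4$, with $c$ small enough that the problems belong to $\mathcal H$. If $D=0$, take $\delta=0$ and read $\delta^D$ as $1$. The problems then belong to $\mathcal U$.

*Separation of the risks.* By orthogonality, $\mathbf E[\vartheta_l^j\mid s]$ does not depend on $s$ for $j\le k$. For $j=k+1$, it equals a constant plus a positive multiple of $s$. Under both priors, the variables $\xi$ are independent and uniform, and

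$$\mathbf E_\pm[s\mid\xi]=\pm\varepsilon p_D(\xi).$$

It follows that all contributions to (3) cancel in $\mathbf E_+R_M-\mathbf E_-R_M$, except those in which $S=\{1,\dots,k\}$ and all $k+1$ points lie in one small cube. For those points, (16) gives $u=(1+\delta\xi)V$. Hence

$$\Delta=c\,\varepsilon\,KG\binom Mk\left|\int\prod_{i=0}^k\chi_1(\mathbf x^i)\ \mathbf E\big[p_D(\xi)\,h((1+\delta\xi)V)\big]\,d\mathbf x^0\cdots d\mathbf x^k\right|.$$

By Rodrigues' formula, the inner expectation equals

$$\frac{(\delta V)^D}{2^DD!}\ \mathbf E\big[(1-\xi^2)^D\,h^{(D)}((1+\delta\xi)V)\big].$$

Here $V\le C$, and $(-1)^Dh^{(D)}\ge c$ on the relevant bounded interval. The expectation therefore has a fixed sign, and its modulus is at least $c\delta^DV^D$. By scaling, $\int\prod_i\chi_1(\mathbf x^i)V^D\ge cM^{-k-1}$. Since $KG\ge M$,

$$\Delta\ge c\,\varepsilon\delta^D.\tag{17}$$

*Information in the sample.* Suppose that a cell contains $N$ patterns. Relative to uniform positions and fair labels, their likelihood is

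$$\ell=\prod_{i=1}^N\big(1+\delta\xi\varphi(\mathbf x^i)+y^ig(\mathbf x^i)\big)\ge2^{-N}.$$

Expand $\mathbf E_\pi[\sigma\ell]$ into $3^N$ terms. Under $\pi$, $\xi$ is independent of the rest of the parameter. A term therefore vanishes unless it has at least $D$ factors $\delta\xi\varphi$, and at least $k+1$ *other* factors $yg$ from a single small cube.

Thus $|\mathbf E_\pi[\sigma\ell]|\le3^N\varepsilon\delta^D$. This expectation is zero unless $N\ge D+k+1$ and some small cube contains at least $k+1$ points. For uniform positions, the latter event has probability at most $2^NG^{-k}$.

Given $N$, the mean of $\bar\sigma^2$ is the integral of $(\mathbf E_\pi[\sigma\ell])^2/\mathbf E_\pi\ell$ over uniform positions and fair labels. Since $N$ is Poisson with mean $2m/K\le2$,

$$KI\le K\varepsilon^2\delta^{2D}G^{-k}\sum_{N\ge D+k+1}\frac{(72m/K)^N}{N!}\le C\varepsilon^2\delta^{2D}\,\frac m{t^k}\Big(\frac mK\Big)^D.\tag{18}$$

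We can therefore arrange $KI\le1/4$ while

$$\varepsilon\delta^D\ge c\min\big\{K^{-\alpha D/n},\ (t^k/m)^{1/2}(K/m)^{D/2}\big\}.$$

Lemma 4.2 and (17) give the lower bound in (7). The case $D=0$ gives the lower bound in (6), which shows that $M=o(m^{1+1/k})$ is necessary for both families. Theorem 3.1 is proved. ∎

### 4.6 The lower bound for bounded mixtures

To obtain the constant in (8), we must let the density range over all of $[a,b]$, and we can afford to lose only factors subexponential in $D$. We shall select both the size of the cells and the amplitude of $g$ by indirect arguments.

*The construction.* Fix $D\ge1$, and let $A_1,A_2$ be fixed disjoint closed balls in $U'$. Use $K=\lfloor v^{-1/n}\rfloor^n$ cells of volume $v=\lambda/M\le1$, with $\lambda$ to be chosen. Then $2^{-n}\le Kv\le1$.

Under $\pi$, the parameter consists of two fair signs $s_1,s_2$ and a uniform angle $\omega\in[0,2\pi]$, all independent. Put

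$$\zeta=\frac{a+b}2+\frac{b-a}2\cos\omega,\qquad \sigma=s_1s_2\cos D\omega .$$

In each cell, let $f=\zeta$ on the copy of $U$, and let $f=(1-|U|\zeta)/(1-|U|)$ elsewhere. The cell has mass $v$, and A1 holds if $U$ is small enough. Let $g=\eta s_i$ on the copy of $A_i$ and $g=0$ elsewhere, where $0\le\eta\le a$.

*Separation of the risks.* By (3), $\mathbf E_+R_M-\mathbf E_-R_M$ is a polynomial in $\eta$ of degree at most $k+1$. All norms on this space of polynomials are equivalent. So for some $\eta\in[0,a]$, $\Delta$ is at least $c$ times the modulus of the coefficient of $\eta^2$.

That coefficient comes from the terms with $|S|=1$ in (3). A reference pattern is among the $k$ nearest neighbors exactly when fewer than $k$ others are closer. Those terms therefore sum to

$$-\frac{\mu M}2\iint g(\mathbf x)g(\mathbf x')\;T\Big(\int_{Q\cap B(\|\mathbf x-\mathbf x'\|,\mathbf x)}f\Big)\,d\mathbf x\,d\mathbf x'.$$

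Pairs in different cells have mean zero under either prior, because reversing both signs in one cell preserves the prior and $f$. Pairs in the same copy of $A_i$ contribute equally under the two priors, because the law of $f$ is the same.

The remaining pairs have one point in each ball of a single cell. By (16), they give the coefficient $-2\mu Kv\,\lambda\Gamma(\lambda)$, where

$$\Gamma(\lambda)=\int_{A_1}\int_{A_2}\mathbf E\big[\cos D\omega\;T(\zeta\lambda V_0/M)\big]\,d\mathbf x'\,d\mathbf x,\qquad V_0=|B(\|\mathbf x-\mathbf x'\|,\mathbf x)| .$$

This integral is in unscaled coordinates, so $c\le V_0\le1$.

We now average over $\lambda$. A change of variables gives

$$\int_0^\infty\lambda\Gamma(\lambda)\,d\lambda=\mathbf E\Big[\frac{\cos D\omega}{\zeta^2}\Big]\cdot\int_{A_1}\int_{A_2}V_0^{-2}\cdot M^2\int_0^1p\,T(p)\,dp.\tag{19}$$

The last factor is at least $M/(M+1)$, because $T(p)\ge(1-p)^{M-1}$. For the first factor, the Poisson kernel gives

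$$\frac1\zeta=\frac1{\sqrt{ab}}\sum_{j\in\mathbb Z}(-q)^{|j|}e^{\mathrm ij\omega}.$$

Squaring this series, we obtain

$$\Big|\mathbf E\frac{\cos D\omega}{\zeta^2}\Big|=\frac1{ab}\sum_{j\in\mathbb Z}q^{|j|+|D-j|}\ge\frac{q^D}{ab}.$$

So (19) has modulus at least $cq^D$. By (4), $|\Gamma(\lambda)|\le Ce^{-c\lambda}$. For a sufficiently large constant $C_2$, the range $\lambda>C_2D$ therefore accounts for at most half of that modulus. Hence some $\lambda\in(0,C_2D]$ satisfies $\lambda|\Gamma(\lambda)|\ge cq^D/D$. Provided that $C_2D\le M$, this $\lambda$ and a suitable $\eta$ give

$$\Delta\ge cq^D/D .$$

*Information in the sample.* The likelihood of $N$ patterns in a cell is a polynomial of degree at most $N$ in $\cos\omega$. Thus $\bar\sigma=0$ when $N<D$, and $I\le\mathbf P[N\ge D]\le(2mv)^D/D!$. With $C_3=2eC_2$, it follows that

$$KI\le2m\,\frac{(2C_2D/t)^{D-1}}{D!}\le2m\,(C_3/t)^{D-1}.$$

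Suppose that $t\ge eC_3$, and choose $D$ as in (20) below. Then $KI\le1/4$, $mv\le D$ and $C_2D\le M$. Lemma 4.2 gives

$$\mathcal E_{\mathcal B}\ge cD^{-3/2}q^D,\qquad D=1+\Big\lceil\frac{\log(8m)}{\log(t/C_3)}\Big\rceil.\tag{20}$$

*Conclusion.* If $\log t=o(\log m)$, the degree in (13) tends to infinity, and so $\mathcal E_{\mathcal B}\to0$. Otherwise $t\ge m^\epsilon$ along a subsequence, for some $\epsilon>0$. The degree in (20) is then bounded along that subsequence, so the error stays away from zero.

If $t\to\infty$ and $\log t=o(\log m)$, both degrees are $(1+o(1))\log m/\log t$ and tend to infinity. This gives (8) and proves Theorem 3.2. ∎

### 4.7 The corollaries

*Proof of Corollary 3.3.* Put $K=m^{1+\kappa}$ in (5). The exponent of decay is

$$\min_{D\ge0}\ \min_{0\le\kappa\le\tau}\ \max\Big\{\frac{\alpha D(1+\kappa)}n,\ \frac{1-k\tau-D\kappa}2\Big\}.$$

For $D=0$, the value is $(1-k\tau)/2$, as in (9).

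For $D\ge1$, the first expression increases with $\kappa$ and the second decreases. They cross at height $\alpha(D+1-k\tau)/(n+2\alpha)$. If the crossing occurs at some $\kappa\ge0$, the inner minimum is the $D$th term of (9). Otherwise both the inner minimum and that term exceed the value for $D=0$, and neither affects the result. ∎

*Proof of Corollary 3.4.* The conditional probability of error is Lipschitz in the values of $\theta$ at the $k$ neighbors. By A1 and (4), the $k$th neighbor is farther than $\rho$ with probability at most $2^ke^{-cM\rho^n}$. Hence, on $\mathcal H_\Lambda$,

$$|R_M-R_\infty|\le C\Lambda M^{-1/n},\qquad R_\infty=\frac12\int f\,\big(1-\theta\Psi(\theta)\big).\tag{21}$$

Suppose that $\Lambda^n=o(m^{1+1/k})$. Choose $M_0\ge m$ with $\Lambda^n=o(M_0)$ and $M_0=o(m^{1+1/k})$. By Theorem 3.1 and (21), the predictor for $R_{\min\{M,M_0\}}$ is consistent for $R_M$. This includes $M=\infty$.

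Otherwise, $\Lambda^n\ge\epsilon m^{1+1/k}$ along a subsequence, for some $\epsilon>0$. Use the construction of Section 4.5 with $D=0$, with $K$ of order $m$, and with $M_0=\lfloor\epsilon'm^{1+1/k}\rfloor$ in place of $M$. The Lipschitz constant of $\theta=g$ is at most $CM_0^{1/n}$, which is at most $\Lambda$ if $\epsilon'$ is small. By (18), we can keep $\varepsilon$ bounded away from zero while $KI\le1/4$.

In the formula (21) for $R_\infty$, only the term of degree $k+1$ distinguishes the two priors. It gives

$$|\mathbf E_+R_\infty-\mathbf E_-R_\infty|=c\,\varepsilon KG\int\chi_1^{k+1}\ge c\varepsilon .$$

Lemma 4.2 applies with $M=\infty$, since (14) passes to the limit by (21). The error therefore stays away from zero along the subsequence. ∎

## 5 Examples

### 5.1 Lipschitz mixtures

Let $k=1$, $n=6$ and $\alpha=1$, and let $M=m^{1+\tau+o(1)}$. The exponent (9) has five linear pieces:

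| Range of $\tau$ | Exponent $\beta(\tau)$ | Minimizing $D$ |
|---|---|---|
| $[0,1/11]$ | $(1-3\tau)/2$ | 2 |
| $[1/11,1/7]$ | $(3-\tau)/8$ | 2 |
| $[1/7,2/7]$ | $(1-2\tau)/2$ | 1 |
| $[2/7,2/3]$ | $(2-\tau)/8$ | 1 |
| $[2/3,1]$ | $(1-\tau)/2$ | 0 |

For a known uniform mixture, the exponent is $(1-\tau)/2$ throughout. In general, (9) is smaller than the uniform exponent $(1-k\tau)/2$ exactly when

$$0<k\tau<1-2\alpha/n .$$

Ignorance of a smooth mixture density thus costs a power of $m$ only over an intermediate range of sample sizes. If $\alpha\ge n/2$, it never does.

### 5.2 Mixtures known within a factor of two

Let $a=1/2$ and $b=2$, so that $q=1/3$. For $M=\lceil m\log m\rceil$, Theorem 3.2 gives

$$\mathcal E_{\mathcal B}=3^{-(1+o(1))\log m/\log\log m}.$$

This tends to zero more slowly than every power of $m$. Adding a Hölder bound of any positive order reduces the error to $m^{-1/2+o(1)}$.

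For $M=\lceil m^{1+\tau}\rceil$ with $0<\tau<1/k$, consistent prediction is impossible on $\mathcal B$, while on $\mathcal H$ the error decays as a power of $m$.

## 6 Concluding remarks

The existence of the expansion (1), even to all orders, does not permit unlimited extrapolation from data. Under A1, and with no common bound on the smoothness of the posterior, the attainable range is $M=m^{1+o(1)}$. A known Hölder bound on the mixture density extends it to $M=o(m^{1+1/k})$, a range that shrinks as $k$ increases. If the posterior also has a known Lipschitz bound $\Lambda$, the threshold pilot size for estimating the leading term of (1) is $\Lambda^{nk/(k+1)}$.

We have not determined whether the logarithmic factor in (7) is needed, and our constants are not uniform in $n$ or $k$. The exact rates under known Hölder bounds on both the mixture and the posterior are also not settled here.
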